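# Memorization in Transformers with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with embedding dimension $d$ fits next-token distributions at most as well as the best rank-$d$ logit matrix, and recent work takes this limit as the benchmark for memorization. We ask how large the logits must be to approach it. For $0<\theta<1$, $0<\varepsilon<1-\theta$ and every large dictionary size $N$, we construct a distribution that is represented exactly in dimension $O(1/\varepsilon)$. Yet every model with a linear softmax output of dimension at most $N^c$ and logit range at most $\exp(N^\theta)$ has KL-divergence at least $(1-\theta-\varepsilon)\log N$ on it. Here $c>0$ depends on $\theta$ and $\varepsilon$. For a fixed distribution, we prove that logits polynomial in $1/\delta$ always suffice to come within $\delta$ of the benchmark. Every positive rational exponent occurs, and the exponent can be exponential in $N$ when $d$ is proportional to $N$. This refutes a logarithmic bound stated by Dana, Pydi and Chevaleyre.

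## 1 INTRODUCTION

A language model stores more than a most likely answer for each context: it stores a distribution over answers. Dana et al. (2025) formalize this as the distribution task. Every Transformer with embedding dimension $d$ is a *sequence encoder*, a map from contexts to logits of rank at most $d$. They therefore compare attention-only Transformers (AoT) with the best sequence encoder, and their Theorem 1 states that enough heads close the gap.

This benchmark places no limit on the size of the logits, and that size enters their results twice.

For **full-support** distributions, their error bound contains the norm of an optimal logit matrix, which is not estimated. One would like to replace this matrix by one with moderate entries, perhaps at the price of a larger dimension or a small loss.

For **distributions with zeros**, the optimum need not be attained. Their Lemma 4 asserts that, under a regularity condition, accuracy $\delta$ is reached with logits of size $O(\log(1/\delta))$. They ask whether distributions satisfying this condition are dense among all limits of sequence encoders.

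We show that large logits cannot be avoided in either setting. This paper makes three contributions.

1. We construct a full-support distribution that has zero divergence in constant dimension. Models of dimension up to a small power of $N$, with logit range up to $\exp(N^\theta)$, lose almost $(1-\theta)\log N$ on it (Theorem 1). Uniform guessing loses at most $\log N$. The bound holds for any depth and any number of heads.
2. For an explicit distribution, we find the logit range needed for accuracy $\delta$ in each dimension $d\le N-2$. It is $\Theta(\delta^{-(N-1-d)/(2d)})$ as $\delta\to0$ (Proposition 1). This disproves the logarithmic bound, although the density question has a positive answer.
3. We prove that polynomial growth in $1/\delta$ suffices for every fixed distribution, with an exponent at most exponential in the number of parameters of the encoder. An example with $d$ proportional to $N$ needs exponent $2^{\Omega(N)}$ (Theorem 2).

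Complete proofs are in the appendix.

## 2 FORMALISM

The dictionary is $[N]=\{1,\dots,N\}$ with $N\ge2$, and a context is a sequence $t\in[N]^S$. A distribution $\pi$ consists of a prior on contexts and a next-token law $\pi_t$ for each context. We consider only contexts of positive prior probability, and $T$ denotes their number. Logarithms are natural, and $H$ denotes entropy.

The set $\mathcal L(N,S,d)$ of **sequence encoders** consists of the maps $f(t)=WE(t)$, where $W\in\mathbb R^{N\times d}$ and $E:[N]^S\to\mathbb R^d$ is arbitrary. It contains every Transformer that ends with a linear unembedding from $\mathbb R^d$. An output bias costs one more dimension. We write
$$d_{KL}(\pi,f)=\mathbb E_t\big[d_{KL}(\pi_t\,\|\,\mathrm{Softmax}\,f(t))\big],$$
and $d_{KL}(\pi,\mathcal L(N,S,d))$ for the infimum over $f\in\mathcal L(N,S,d)$.

**Definition 1.** The *range* of an encoder is $\mathrm{range}(f)=\max_{t,j,j'}\big(f(t)_j-f(t)_{j'}\big)$. The range needed for accuracy $\delta$ is
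$$R_d(\pi,\delta)=\inf\big\{\mathrm{range}(f): f\in\mathcal L(N,S,d),\ d_{KL}(\pi,f)\le d_{KL}(\pi,\mathcal L(N,S,d))+\delta\big\}.$$

We use two matrices attached to $f$. The **surprisal matrix** is $\ell(t,j)=-\log\mathrm{Softmax}(f(t))_j$. It has rank at most $d+1$, its entries lie in $[0,\mathrm{range}(f)+\log N]$, and
$$d_{KL}(\pi,f)=\mathbb E_t\,\mathbb E_{j\sim\pi_t}\ell(t,j)-\mathbb E_tH(\pi_t).\tag{1}$$

The **gap matrix** is $G_{tj}=f(t)_N-f(t)_j$, for $j<N$. It has rank at most $d$, every matrix of rank at most $d$ arises in this way, and $\max|G_{tj}|\le\mathrm{range}(f)\le2\max|G_{tj}|$.

Targets can also be described by gaps. For a $T\times(N-1)$ matrix $\Gamma$ with entries in $\mathbb R\cup\{+\infty\}$, let $\pi^\Gamma$ have a uniform prior on $T$ contexts and
$$\pi^\Gamma_t\propto(e^{-\Gamma_{t,1}},\dots,e^{-\Gamma_{t,N-1}},1).$$

## 3 THE LIMIT OF LOGARITHMIC LOGITS

When $d\ge N-1$ there is no rank constraint. Mixing $\pi_t$ with a small amount of the uniform law then gives $R_d(\pi,\delta)=O(\log(1/\delta))$. Our first example shows that this fails in every smaller dimension.

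Let $n=N-1$. The **staircase distribution** is $\pi^\Gamma$ for the $n\times n$ matrix
$$\Gamma_{ab}=0\ \ (b<a),\qquad\Gamma_{aa}=1,\qquad\Gamma_{ab}=+\infty\ \ (b>a).$$
The rank-one matrices $(K^{b-a})$ converge to $\Gamma$ as $K\to\infty$, so the benchmark is zero already for $d=1$.

**Proposition 1.** *Fix $N\ge3$ and $1\le d\le N-2$. For the staircase distribution, as $\delta\to0$,*
$$R_d(\pi,\delta)=\Theta\Big(\delta^{-\frac{N-1-d}{2d}}\Big).$$
*In particular, every positive rational number occurs as an exponent.*

The lower bound uses the following form of the elliptical potential argument from linear bandits (Dani et al., 2008; Russo and Van Roy, 2013). A low-rank matrix whose diagonal dominates its lower triangle must have very large entries.

**Lemma 1.** *If a real square matrix $G$ has rank at most $r$ and $\tau>0$, then*
$$\sum_a\log\Big(1+\frac{G_{aa}^2}{\tau^2+\sum_{b<a}G_{ab}^2}\Big)\le r\log\Big(1+\frac{\|G\|_F^2}{\tau^2}\Big).$$

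Dana et al. (2025, Appendix A.4) call $\pi$ polynomially approximable if there are constants $c>0$, $\alpha\ge1$ and encoders $f_\delta$ such that, on the support of $\pi$,
$$c\,\delta^\alpha\le\Big|\log\frac{\pi_t(j)}{\mathrm{Softmax}(f_\delta(t))_j}\Big|\le\delta.\tag{2}$$
Their Lemma 4 asserts that (2) implies $\mathrm{range}(f_\delta)=O(\log(1/\delta))$.

The staircase with $N=3$ and $d=1$ is a counterexample. Take the rank-one gap matrix with rows $(1+s,(1+s)/s)$ and $(s,1)$. In each row exactly one finite gap is wrong, by $s$, and the mass outside the support is exponentially small in $1/s$. All the log-ratios in (2) therefore have size $\Theta(s)$, and (2) holds with $\alpha=1$. However, any family satisfying (2) has divergence at most $\delta$, so its range is $\Omega(\delta^{-1/2})$ by Proposition 1. This invalidates a step in the proof of their Theorem 3. We make no claim about that theorem's conclusion.

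**Remark 1.** Their density question has a positive answer. Suppose that no logit of $f(t)$ equals the mean logit under $\mathrm{Softmax}\,f(t)$, for any $t$. Then the encoders $(1+s)f$ give log-ratios of size $\Theta(s)$, so $\mathrm{Softmax}\,f$ satisfies (2). The condition excludes the zeros of finitely many nonzero analytic functions of $(W,E)$, so it holds on a dense set.

## 4 MEMORIZATION CAPACITY WITH BOUNDED LOGITS

Proposition 1 concerns very small errors, which leaves open that large logits only buy the last digits of accuracy. Our main result shows that they can account for nearly all of the achievable improvement over uniform guessing.

**Theorem 1.** *Let $0<\theta<1$, $0<\varepsilon<1-\theta$ and $d_0=2\lceil6/\varepsilon\rceil+6$. There is $c>0$ such that, for all sufficiently large $N$ and all $S\ge4$, some distribution $\pi$ with full-support conditionals satisfies the following.*

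*(a) There is $f^*\in\mathcal L(N,S,d_0)$ with $d_{KL}(\pi,f^*)=0$ and $\mathrm{range}(f^*)\le\exp(N^{\theta+\varepsilon})$.*

*(b) Every $f\in\mathcal L(N,S,d)$ with $d\le N^c$ and $\mathrm{range}(f)\le\exp(N^\theta)$ has*
$$d_{KL}(\pi,f)\ge(1-\theta-\varepsilon)\log N.$$

**Remarks 2.**

- For small $\theta$ and $\varepsilon$, the models in (b) barely improve on uniform guessing. For $\theta$ near 1, logits almost exponential in $N$ still lose $\Omega(\log N)$.
- The factor $\|WE\|_2$ in Theorem 1 of Dana et al. (2025) can thus exceed $\frac12\exp(N^\theta)$ in constant dimension. This remains true for every encoder within $o(\log N)$ of the optimum.
- Some polynomial restriction on $d$ is necessary. For any $\pi$ and $d\le N$, split the dictionary into $d$ nearly equal classes, spread the mass of each class evenly, and average with the uniform law. This has dimension $d$, range at most $\log(2N)$ and divergence at most $\log(4N/d)$.
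- The result is asymptotic. Our $c$ is of order $(1-\theta)\varepsilon^2$, and we have not optimized it.

Large logits need large weights, so we also obtain a lower bound on training time.

**Corollary 1.** *For the distribution of Theorem 1, consider a one-layer AoT with embedding dimension at most $N^c$ and any number of heads. Divergence below $(1-\theta-\varepsilon)\log N$ requires parameters of Euclidean norm at least $\frac12\exp(N^\theta/4)$. For large $N$, gradient flow on the divergence, started at a norm polynomial in $N$, needs time at least $\exp(N^\theta/3)$ to reach such a divergence.*

### 4.1 Sketch of the Proof

We first build a task that forces polynomially large surprisals. We then stack many copies of it so that Lemma 1 amplifies them.

*1. Points near a line.* Fix $k\ge3$, let $m$ be a large integer and put $q=m^{16k}$. Implicit constants may depend on $k$. The sets of points and lines are
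$$\mathcal P=[q]\times[2q]^k,\qquad\Lambda=\big(q^{-2}[q^2]^k\big)\times\big(q^{-1}[q^2]^k\big).$$
For $p=(x,y)\in\mathcal P$ and $\lambda=(\alpha,\beta)\in\Lambda$, define
$$D(\lambda,p)=\|y-x\alpha-\beta\|^2,\qquad Z_\lambda=\sum_pe^{-D(\lambda,p)},\qquad\kappa_\lambda(p)=\frac{e^{-D(\lambda,p)}}{Z_\lambda}.$$
The law $\kappa_\lambda$ picks a point close to the line $\lambda$, and has entropy at most $\log q+O(1)$. A low-rank predictor with moderate average surprisal cannot distinguish it from a much thicker tube around the same line.

**Lemma 2.** *Let $\ell:\Lambda\times\mathcal P\to[0,\infty)$ have rank at most $\sqrt m$ and mean entry at most $m^4$. Suppose $\sum_pe^{-\ell(\lambda,p)}\le1$ for every $\lambda$. Then, for uniformly random $\lambda$,*
$$\mathbb E_\lambda\,\mathbb E_{p\sim\kappa_\lambda}\ell(\lambda,p)\ge(k-1-o(1))\log q,$$
*where $o(1)\to0$ as $m\to\infty$, uniformly in $\ell$.*

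*2. Stacking.* We place copies of this task on the diagonal of a staircase, calling each copy a level. A context puts most of its mass on its own level and a little on earlier levels. Multiplying the logits by $N^{b-a}$, for context level $a$ and token level $b$, keeps the dimension constant.

Now average the surprisal matrix of a good predictor over each pair of levels. The entries below the diagonal are small, because those tokens contribute to the loss. The diagonal entries are large by Lemma 2. Lemma 1, applied to a group of $m$ consecutive levels, then produces entries larger than any power of $N$. A second application, across groups, produces entries larger than $\exp(N^\theta)$.

**Remark 3.** The proof uses the unboundedness of the logarithmic loss, and this is essential for our example. The logits $-N(b-a)^2-D(\lambda,p)$ have constant dimension and polynomial range, and they approximate $\pi$ within $o(1)$ in total variation.

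## 5 UPPER BOUND ON THE LOGIT RANGE

We return to a fixed distribution and let $\delta\to0$. The next theorem replaces the logarithmic bound. It needs neither full support nor condition (2).

**Theorem 2.** *(a) For every $\pi$ and $d$, there is $\alpha\le2^{O(d(N+T))}$ such that $R_d(\pi,\delta)=O(\delta^{-\alpha})$ as $\delta\to0$.*

*(b) For every $n\ge1$ and $S\ge2$, there is $\pi$ with $N=9n+16$ and $T=9n+19$ such that, for $d=3n+7$,*
$$d_{KL}(\pi,\mathcal L(N,S,d))=0\qquad\text{and}\qquad R_d(\pi,\delta)=\Omega\big(\delta^{-2^{n-1}}\big).$$
*The constant in the bound on $\alpha$ is absolute. The other constants may depend on $\pi$ and $d$.*

Part (a) holds because approaching a limit distribution can be expressed by polynomial inequalities on $W$ and $E$.

Part (b) encodes repeated squaring by incidences between points and lines. The difficulty is that the loss enforces each incidence only up to $\sqrt\delta$, which would erase the effect of the first squaring. We force all incidences to share one unknown scale. They then become more accurate as that scale grows.

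## 6 RELATED WORK

**Comparison with the unbounded benchmark:** The rank constraint on logits is the softmax bottleneck of Yang et al. (2018). Ganea et al. (2019) relate its cross-entropy cost to maximum entropy. Dana et al. (2025) and Godey and Artzi (2026) show that two dimensions suffice for predicting the most likely token. Zucchet et al. (2026) study sparse targets obtained by sharpening one fixed configuration of embeddings. Without a rank constraint, Zhao et al. (2024) describe the logits as a finite part plus a diverging direction. The staircase has no such description in any dimension below $N-1$, since matching its finite gaps exactly forces full rank.

**Margins and packing:** The closest lower bounds we know concern margins. Hatami et al. (2020) construct matrices of sign rank 3 with polynomially small discrepancy. Lemma 2 is in the same spirit, and rests on the classical smoothing property of averages over lines. A sign matrix with $N$ columns always has margin at least $N^{-1/2}$, so dimension-free margin bounds alone force only polynomial size. Weller et al. (2025) give a packing tradeoff between dimension and margin for retrieval. With polynomially many contexts, packing also stops at polynomial size.

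**Ill-conditioned realizations:** Gillis and Glineur (2011) show that low-rank approximation with missing entries need not attain its infimum. The $2\times2$ staircase is essentially their example. Planar point configurations can require doubly exponential coordinates (Goodman et al., 1990), provided the dimension is kept fixed and every orientation is preserved. Theorem 2(b) borrows their repeated squaring, together with the Lawrence construction (Ziegler, 1995).

| Result | Requirement | Dimension allowed | Size forced |
|---|---|---|---|
| Hatami et al. (2020) | Signs with unit margin | Any | Polynomial |
| Goodman et al. (1990) | All orientations | The original one | Doubly exponential |
| Theorem 1 | Divergence below $(1-\theta-\varepsilon)\log N$ | Up to $N^c$ | $\exp(N^\theta)$ |

*Table 1: Lower bounds on the size of representations of objects that exist in constant dimension.*

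## 7 CONCLUSION

The best sequence encoder can be far out of reach of Transformers with bounded logits. A distribution that is exactly representable in constant dimension can leave them almost at the level of uniform guessing, even when their dimension is a small power of the dictionary size. For a fixed distribution, the general growth rate of the logits is polynomial in the inverse error.

Two questions remain open. We do not know the best dimension exponent $c$ in Theorem 1, or whether doubly exponential logits can be forced when extra dimensions are allowed.

## A PROOFS

### A.1 Lemma 1

Let $g_b$ be column $b$ of $G$, and let $V_a=\tau^2I+\sum_{b\le a}g_bg_b^\top$. The matrix determinant lemma and Cauchy–Schwarz give
$$\frac{\det V_a}{\det V_{a-1}}=1+g_a^\top V_{a-1}^{-1}g_a\ge1+\frac{G_{aa}^2}{(V_{a-1})_{aa}}=1+\frac{G_{aa}^2}{\tau^2+\sum_{b<a}G_{ab}^2}.$$
The product of the left-hand sides is $\det(I+GG^\top/\tau^2)$. At most $r$ eigenvalues of this matrix differ from 1, and each is at most $1+\|G\|_F^2/\tau^2$. ∎

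### A.2 Lemma 2

For every $z\in\mathbb R^k$ we have $\sum_{y\in\mathbb Z^k}e^{-\|y-z\|^2}\le3^k$. The sum remains $O(1)$ with an extra factor $\|y-z\|$ or $\|y-z\|^2$. Also $x\alpha+\beta\in(0,2q]^k$, so rounding it up gives an element of $[2q]^k$. Hence
$$e^{-k}q\le Z_\lambda\le3^kq,\qquad H(\kappa_\lambda)=\log Z_\lambda+\mathbb E_{\kappa_\lambda}D\le\log q+O(1).\tag{3}$$
The $q^{2k}$ values of $\beta$ lie in $q^k$ translates of $\mathbb Z^k$. Averaging over $\beta$ gives, for every $p$,
$$\mathbb E_\lambda\kappa_\lambda(p)=O(q^{-k-1})=O(1/|\mathcal P|).\tag{4}$$

Put $w=q/m^{16}$, so that $w^k=q^{k-1}$. With $h$ uniform on $[w]^k$, define the blurred kernel
$$\kappa'_\lambda(x,y)=Z_\lambda^{-1}\,\mathbb E_h\,e^{-\|y-x\alpha-\beta-h\|^2}=O(q^{-k}).\tag{5}$$
We first show that bounded product functions barely distinguish the two kernels.

**Lemma 3.** *For all $u:\Lambda\to[-1,1]$ and $v:\mathcal P\to[-1,1]$,*
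$$\Big|\mathbb E_\lambda\sum_pu(\lambda)v(p)\big(\kappa_\lambda(p)-\kappa'_\lambda(p)\big)\Big|=O\big(m^{-8}\sqrt{\log m}\big).$$

*Proof.* For $x\in[q]$ and $z\in\mathbb R^k$, set
$$F_x(z)=\sum_{y\in[2q]^k}v(x,y)e^{-\|y-z\|^2},\qquad\Delta_x(z)=F_x(z)-\mathbb E_hF_x(z+h).$$
These functions and their gradients are $O(1)$. Let $A(\alpha,\beta)=q^{-1}\sum_x\Delta_x(x\alpha+\beta)$. The quantity to be bounded is $|\mathbb E_\lambda[u(\lambda)(q/Z_\lambda)A(\lambda)]|$. By (3) and Cauchy–Schwarz, it suffices to prove $\mathbb EA^2=O(w\log q/q)$.

We may take $(\alpha,\beta)$ uniform on the continuous box $(0,1]^k\times(0,q]^k$. Indeed, rounding up to the grid gives a uniform element of $\Lambda$ and moves each coordinate of $x\alpha+\beta$ by at most $2/q$. This changes $\mathbb EA^2$ by $O(1/q)$.

Fix $x\ne x'$ and $h$. The translation
$$(\alpha,\beta)\mapsto\Big(\alpha+\frac h{x-x'},\ \beta-\frac{x'h}{x-x'}\Big)$$
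adds $h$ to $x\alpha+\beta$ and leaves $x'\alpha+\beta$ unchanged. It moves the uniform law on the box by at most $2kw/|x-x'|$ in total variation. Applying this to the bounded function $F_x(x\alpha+\beta)\Delta_{x'}(x'\alpha+\beta)$ and averaging over $h$ gives
$$\big|\mathbb E[\Delta_x(x\alpha+\beta)\,\Delta_{x'}(x'\alpha+\beta)]\big|=O(w/|x-x'|).$$
The pairs $x\neq x'$ therefore contribute $O(w\log q/q)$ to $\mathbb EA^2$. The pairs $x=x'$ contribute $O(1/q)$. ∎

*Proof of Lemma 2.* Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the row space of $\ell$ with the norm $\mathbb E_p|\cdot|$, where $p$ is uniform. We obtain
$$\ell(\lambda,p)=\sum_{i=1}^ru_i(\lambda)v_i(p),\qquad r\le\sqrt m,\quad\mathbb E_p|v_i(p)|=1,\quad|u_i(\lambda)|\le\mathbb E_p\ell(\lambda,p).$$
Call $\lambda$ *good* if $\mathbb E_p\ell(\lambda,p)\le m^5$, and call $p$ *good* if $\sum_i|v_i(p)|\le m^{3/2}$. By Markov's inequality, each condition fails for a fraction at most $1/m$.

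Let $\mu$ and $\mu'$ be the measures $\kappa_\lambda(p)/|\Lambda|$ and $\kappa'_\lambda(p)/|\Lambda|$, restricted to pairs in which both members are good. By (4), $\mu$ has mass $1-O(1/m)$. Lemma 3, applied to the indicators of the good sets, shows that $\mu'$ has mass at least $1-o(1)$. Applied to the restriction of each product $u_iv_i$, it gives
$$\Big|\int\ell\,d\mu-\int\ell\,d\mu'\Big|\le\sqrt m\cdot m^5\cdot m^{3/2}\cdot O\big(m^{-8}\sqrt{\log m}\big)=o(1).$$

Since $\sum_pe^{-\ell(\lambda,p)}\le1$, each row has at most $q^{k-1}$ entries with $\ell\le(k-1)\log q$. By (5), these entries have total $\mu'$-mass $O(1/q)$. Thus $\int\ell\,d\mu'\ge(1-o(1))(k-1)\log q$. Finally, $\ell\ge0$, so the expectation in the lemma is at least $\int\ell\,d\mu$. ∎

### A.3 Theorem 1

**Parameters.** Let $k=\lceil6/\varepsilon\rceil$. Let $m$ be the largest integer for which $|\mathcal P|=2^km^{16k(k+1)}$ is at most $N^{1-\theta-\varepsilon/2}$, and put $n=\lfloor N/(m|\mathcal P|)\rfloor$. With $\gamma=\frac{1-\theta-\varepsilon/2}{16k(k+1)}$, we have
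$$m=\Theta(N^\gamma),\qquad m\le N^{\varepsilon/4},\qquad|\mathcal P|\sim N^{1-\theta-\varepsilon/2},\qquad nm\sim N^{\theta+\varepsilon/2}.\tag{6}$$
In particular $m^2|\mathcal P|\le N$. Set $c=\gamma/3$, so that $d\le N^c$ implies $d+1\le\sqrt m$ for large $N$.

There are $nm$ levels, and level $a$ belongs to group $\bar a=\lceil a/m\rceil$. Identify $nm|\mathcal P|$ tokens with the pairs $(b,p)\in[nm]\times\mathcal P$. Give each remaining token the level $nm+1$ and an arbitrary point. The contexts are the pairs $(a,\lambda)\in[nm]\times\Lambda$, with a uniform prior. There are $nmq^{4k}\le N^4$ of them, so they can be written as distinct sequences of length $S$.

**The distribution and part (a).** Let $M=m^2|\mathcal P|/q\in[1,N]$, and define
$$f^*(a,\lambda)_{(b,p)}=N^{\bar b-\bar a}\log N+N^{b-a}\big(\log M-D(\lambda,p)\big)-N^{3(b-a)-1}.$$
Put $\pi_t=\mathrm{Softmax}\,f^*(t)$.

The first and third terms have rank one. As a function of $p=(x,y)$, the quantity $\log M-D$ is a linear combination of $1,x,x^2,\|y\|^2$ and the coordinates of $y$ and $xy$. So the second term has rank at most $2k+4$, and $f^*\in\mathcal L(N,S,d_0)$. Its range is at most $N^{3nm}\le\exp(N^{\theta+\varepsilon})$. This proves (a).

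**The shape of $\pi$.** Since $0\le D\le4kq^2=o(N)$, the logit of $(b,p)$ in context $(a,\lambda)$ is

- $\log(NM)-D(\lambda,p)-1/N$ if $b=a$;
- $\log N+o(1)$ if $b<a$ and $\bar b=\bar a$;
- $o(1)$ if $\bar b<\bar a$;
- at most $N^{b-a}(2\log N-N)\le0$ if $b>a$.

By (3), the softmax denominator is $\Theta(Nm^2|\mathcal P|)$. Three properties follow, uniformly in the context.

1. Level $a$ has probability $1-O(1/m)$, and conditionally on this level the point has law $\kappa_\lambda$.
2. Each token in an earlier level of the same group has probability $\Omega(1/(m^2|\mathcal P|))$.
3. Each token in an earlier group has probability $\Omega(N^{-2})$.

Property 1 and (3) imply
$$H(\pi_t)\le\log2+H(\kappa_\lambda)+O(\log N/m)\le\log q+O(1).\tag{7}$$

**Part (b).** Let $f$ be as in the statement, with surprisal matrix $\ell$. For $a,b\in[nm]$, let $G_{ab}$ be the uniform average of $\ell((a,\lambda),(b,p))$ over $\lambda$ and $p$. For $i,i'\in[n]$, let $\bar G_{ii'}$ be the average of $G_{ab}$ over levels with $\bar a=i$ and $\bar b=i'$. Both matrices have rank at most $\sqrt m$ and entries in $[0,\exp(N^\theta)+\log N]$.

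The *loss* of a level or a group is $\mathbb E_t\mathbb E_{j\sim\pi_t}\ell(t,j)$, with $t$ uniform among its contexts. Call a group *cheap* if its loss is at most $\log N$. Each level of a cheap group has loss at most $m\log N$. For a cheap group $i$ and a level $a$ in it, Properties 2 and 3 therefore give
$$\sum_{b<a,\ \bar b=i}G_{ab}=O(m^3\log N),\qquad\sum_{i'<i}\bar G_{ii'}=O(N^2\log N).\tag{8}$$

Call level $a$ *heavy* if $G_{aa}>m^4$. Call a group *exceptional* if it is cheap and has at least $m^{3/4}$ heavy levels. We show that there are $o(n)$ exceptional groups.

Let $i$ be exceptional, and apply Lemma 1 with $\tau=1$ to its $m\times m$ diagonal block of $G$. By (8), each heavy level contributes at least 1 to the left-hand side. The block is nonnegative, so its Frobenius norm is at most the sum of its entries, which is $m^2\bar G_{ii}$. Hence
$$m^{3/4}\le\sqrt m\,\log(1+m^4\bar G_{ii}^2).$$
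Since $m=\Theta(N^\gamma)$, this gives $\bar G_{ii}\ge N^3$ for large $N$.

Now apply Lemma 1 with $\tau=1$ to $\bar G$. By (8), each exceptional group contributes at least 1. Their number is therefore at most
$$\sqrt m\,\log\big(1+n^2(\exp(N^\theta)+\log N)^2\big)=O(\sqrt m\,N^\theta).$$
This is $o(n)$ by (6), because $m^{3/2}\le N^{3\varepsilon/8}$.

Consider a group that is not exceptional. If it is not cheap, its loss exceeds $\log N\ge(k-1)\log q$. Otherwise, a fraction $1-o(1)$ of its levels are not heavy. Lemma 2 applies to the diagonal block of $\ell$ at each such level. Together with Property 1, it shows that the level has loss at least $(k-1-o(1))\log q$.

The overall loss is thus at least $(k-1-o(1))\log q$. By (1), (6) and (7),
$$d_{KL}(\pi,f)\ge(k-2-o(1))\log q=\Big(\frac{k-2}{k+1}\Big(1-\theta-\frac\varepsilon2\Big)-o(1)\Big)\log N.$$
Since $3/(k+1)<\varepsilon/2$, this is at least $(1-\theta-\varepsilon)\log N$ for large $N$. ∎

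### A.4 Proposition 1

We first translate divergence into error on the gap matrix.

**Lemma 4.** *Fix $\Gamma$, and let $f$ have gap matrix $G$. Then*
$$d_{KL}(\pi^\Gamma,f)\le\sum_{\Gamma_{tj}<\infty}(G_{tj}-\Gamma_{tj})^2+\sum_{\Gamma_{tj}=\infty}e^{-G_{tj}}.$$
*Conversely, if $d_{KL}(\pi^\Gamma,f)\le\delta$ and $\delta$ is small enough, then $G_{tj}=\Gamma_{tj}+O(\sqrt\delta)$ at every finite entry.*

*Proof.* Fix $t$. Let $Q=\mathrm{Softmax}\,f(t)$ and let $J$ be the support of $\pi^\Gamma_t$. The divergence in this context equals
$$d_{KL}\big(\pi^\Gamma_t\,\|\,Q(\cdot\mid J)\big)-\log Q(J).$$
The first term is at most the squared error on $J$, because the Hessian of log-sum-exp is at most the identity. The second is at most $\sum_{j\notin J}e^{-G_{tj}}$, because token $N$ belongs to $J$.

For the converse, Pinsker's inequality gives $Q(j)=\pi^\Gamma_t(j)+O(\sqrt\delta)$. Now use $G_{tj}=\log(Q(N)/Q(j))$. ∎

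*Lower bound.* If the divergence is at most $\delta$, then $G_{aa}=1+O(\sqrt\delta)$ and $G_{ab}=O(\sqrt\delta)$ for $b<a$. Lemma 1 with $\tau=\sqrt\delta$ gives
$$n\log(1/\delta)-O(1)\le d\log\big(1+n^2\,\mathrm{range}(f)^2/\delta\big).$$
Hence $\mathrm{range}(f)=\Omega(\delta^{-(n-d)/(2d)})$.

*Upper bound.* Let $P_a$ be the polynomial of degree $d-1$ with $P_a(a)=1$ and roots
$$\{a-d+1,\dots,a-1\}\ \text{ if }a\ge d,\qquad\{1,\dots,a-1\}\cup\{n-d+a+1,\dots,n\}\ \text{ if }a<d.$$
For large $K$, set $F_{ab}=P_a(b)K^{b-a}$. The rows of $F$ lie in the span of the $d$ functions $b\mapsto b^iK^b$, $0\le i<d$, and $F_{aa}=1$.

For $a\ge d$, we have $F_{ab}=O(K^{-d})$ when $b<a$, and $F_{ab}$ is positive of order $K^{b-a}$ when $b>a$. For $a\le d$, the entry $F_{ab}$ is positive of order $K^{b-a}$ when $a\le b\le n-d+a$, and zero otherwise.

Define $G$ by its rows: $G_a=F_a$ for $a\ge d$, and $G_a=F_a+\dots+F_d$ for $a<d$. Then $G$ has rank at most $d$ and a unit diagonal. Its entries below the diagonal are $O(K^{-d})$, and all its entries are $O(K^{n-d})$. Every entry above the diagonal is at least a positive constant times $K$. For $a<d$, this comes from the summand $F_{\min(b-1,d),\,b}$.

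By Lemma 4, the divergence is $O(K^{-2d})$. Taking $K$ to be a large constant times $\delta^{-1/(2d)}$ finishes the proof. ∎

### A.5 Theorem 2

**Part (a).** We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Suppose a subset of $\mathbb R^2$ is defined by an existential formula with $\nu$ quantified real variables and real polynomials of degree at most 3. Then it is a Boolean combination of sign conditions on finitely many polynomials of degree at most $2^{O(\nu)}$.

Take a minimizing sequence of encoders, and pass to a subsequence whose softmax laws converge to laws $\pi^0_t$. Then $\mathbb E_td_{KL}(\pi_t\|\pi^0_t)$ equals the infimum. As this is finite, the support of $\pi^0_t$ contains that of $\pi_t$.

Choose $j_t$ in the support of $\pi^0_t$. Put $\Gamma_{tj}=\log(\pi^0_t(j_t)/\pi^0_t(j))$ and, for an encoder $f$, put $G_{tj}=f(t)_{j_t}-f(t)_j$. Let $\mathcal A$ be the set of pairs $(s,R)$ with $s>0$ for which some $(W,E)$ satisfies
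$$|G_{tj}|\le R\ \text{ for all }t,j,\qquad|G_{tj}-\Gamma_{tj}|\le s\ \text{ if }\Gamma_{tj}<\infty,\qquad sG_{tj}\ge1\ \text{ if }\Gamma_{tj}=\infty.$$
The minimizing sequence shows that $R(s)=\inf\{R:(s,R)\in\mathcal A\}$ is finite for each $s>0$. Any encoder satisfying these constraints has
$$\mathrm{Softmax}(f(t))_j\ge\pi^0_t(j)\,e^{-2s}/(1+Ne^{-1/s}).$$
Its divergence therefore exceeds the infimum by $O(s)$.

The formula defining $\mathcal A$ has $d(N+T)$ quantified variables and degree at most 3. So $\mathcal A$ is described by nonzero polynomials of degree at most $\alpha=2^{O(d(N+T))}$. The point $(s,R(s))$ lies on the boundary of $\mathcal A$, so one of them vanishes there.

View each of these as a polynomial in $R$. For small $s$, its leading coefficient has absolute value $\Omega(s^\alpha)$ and its other coefficients are bounded. Cauchy's root bound gives $R(s)=O(s^{-\alpha})$. Take $s$ proportional to $\delta$. ∎

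**Part (b).** *Step 1: repeated squaring.* For $x\in[0,1]$, put $x_i=x^{2^i}$. Consider $M=3n+4$ vectors $p_j(x)\in\mathbb R^3$, namely $e_1,e_2,e_3,(1,1,1)$ and
$$P_i=(1,1,x_i),\qquad P_i'=(1,x_i,x_i),\qquad P_i''=(1,x_i,x_{i+1})\qquad(0\le i<n).$$
Consider also the following $3n+2$ linear forms. Each vanishes on the vectors listed beside it, whenever the indices are defined.

| Form | Listed incidences |
|---|---|
| $A_i=(x_i,0,-1)$, $0\le i\le n$ | $e_2,\ P_i,\ P_i',\ P_{i-1}''$ |
| $B_i=(0,x_i,-1)$, $0\le i<n$ | $e_1,\ P_i,\ P_i''$ |
| $C_i=(x_i,-1,0)$, $0\le i<n$ | $e_3,\ P_i',\ P_i''$ |
| $D=(0,1,-1)$ | $e_1$ and every $P_i'$ |

Call the pair $(A_n,e_1)$ *special*. Its value is $x_n$.

*Step 2: the distribution.* In $\mathbb R^d=\mathbb R^3\times\mathbb R^M$, let $V(x)$ have the $2M$ columns $w_j^\pm=(\pm p_j,\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$-th basis vector. Let $U(x)$ have three kinds of rows:

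- $(L,c^L)$ for each form $L$ above, where $c^L_j=0$ if $(L,p_j)$ is listed or special, and $c^L_j=4$ otherwise;
- $z_j=(0,\mathbf 1_j)$ for $j\in[M]$;
- $(\pm g,(g\cdot p_j)_j)$ for $g\in\{(2,1,1),(1,2,1),(1,1,2)\}$.

Both $U(0)$ and $V(0)$ have rank $d$. The product $UV$ has two special entries, equal to $\pm x_n$. Every other entry is either identically zero or always at least 1. Let $\Omega$ be the set of identically zero entries. Define
$$\Gamma=\lim_{x\to0^+}\begin{pmatrix}U/x_n\\ I_d\end{pmatrix}\begin{pmatrix}V&x_nI_d\end{pmatrix}=\lim_{x\to0^+}\begin{pmatrix}UV/x_n&U\\ V&x_nI_d\end{pmatrix}.$$
This matrix has $9n+19$ rows, $9n+15$ columns and entries in $\mathbb R\cup\{+\infty\}$. By Lemma 4, $\pi=\pi^\Gamma$ satisfies $d_{KL}(\pi,\mathcal L(N,S,d))=0$.

*Step 3: if $U(0)\Phi V(0)$ vanishes on $\Omega$, then $\Phi$ is a multiple of $I_d$.* The rows $z_i$ with $i\ne j$ and the three rows starting with $\mp g$ have common kernel $\mathbb Rw_j^\pm$. So $\Phi w_j^\pm=\lambda_j^\pm w_j^\pm$ for some scalars, and
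$$\Phi(p_j,0)=\tfrac12\big((\lambda_j^++\lambda_j^-)p_j,\ (\lambda_j^+-\lambda_j^-)\mathbf 1_j\big).$$
Each $p_j$ is a linear combination of the others. The $\mathbf 1_j$-coordinate above must therefore vanish, so $\lambda_j^+=\lambda_j^-$ and every $(p_j,0)$ is an eigenvector. The $p_j$ include $e_1,e_2,e_3$ and $(1,1,1)$, so all the eigenvalues coincide. The $w_j^\pm$ span $\mathbb R^d$, which proves the claim.

*Step 4: a common scale.* Let $f\in\mathcal L(N,S,d)$ have divergence at most $\delta=s^2$, with $s$ small. By Lemma 4, its gap matrix has the form
$$\begin{pmatrix}X&\hat U\\ \hat V&*\end{pmatrix},\qquad\hat U=U(0)+O(s),\quad\hat V=V(0)+O(s).$$
Here $X=O(s)$ on $\Omega$, and the special entries of $X$ are $\pm1+O(s)$. The matrices $\hat U$ and $\hat V$ have rank $d$, and the whole matrix has rank at most $d$. Hence $X=\hat U\Phi\hat V$ for some $\Phi$.

On $\Omega$, the entries of $U(0)\Phi V(0)$ are $O(s(1+\|\Phi\|))$. By Step 3, there is a scalar $Y$ with $\Phi=YI_d+O(s(1+|Y|))$. The special entries of $U(0)V(0)$ vanish while those of $X$ are close to $\pm1$, so $|Y|=\Omega(1/s)$. Consequently
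$$X/Y=\tilde U\hat V,\qquad\tilde U=\hat U\Phi/Y=U(0)+O(s).$$
Put $\eta=s/|Y|$. The entries of $\tilde U\hat V$ on $\Omega$ are $O(\eta)$, and its special entries are $(\pm1+O(s))/Y$. Since $U(0)V(0)$ has an entry equal to 1, we also have $\mathrm{range}(f)\ge|Y|/2$.

*Step 5: the scale is large.* Change basis by a matrix $I_d+O(s)$ so that the perturbed rows $z_j$ become exactly the last $M$ coordinates. Rescale each perturbed column $w_j^\pm$ by $1+O(s)$ so that its $\mathbf 1_j$-coordinate is 1. The half-difference of these two columns is then $(p_j(0)+O(s),O(\eta))$.

Keep the first three coordinates of these half-differences and of the rows attached to the forms. We obtain vectors and forms in $\mathbb R^3$, within $O(s)$ of their values at $x=0$, and we keep their names. Every listed incidence holds up to $O(\eta)$, and the special pair has value $(1+O(s))/Y$. After a further change of basis $I_3+O(s)$, the vectors $e_1,e_2,e_3$ are exactly the standard basis.

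The incidences with these basis vectors show that the coordinates $A_i(2)$, $B_i(1)$, $C_i(3)$ and $D(1)$ are $O(\eta)$. Put $a_i=A_i(1)$. Each of the following coordinates is, in turn, $O(|a_i|+\eta)$:

- $P_i(3)$ and $P_i'(3)$, by their incidences with $A_i$;
- $P_i'(2)$, by its incidence with $D$;
- $B_i(2)$, by its incidence with $P_i$;
- $C_i(1)$, by its incidence with $P_i'$;
- $P_i''(2)$, by its incidence with $C_i$.

The incidence of $B_i$ with $P_i''$ now gives $P_i''(3)=O(a_i^2+\eta)$. The incidence of $A_{i+1}$ with $P_i''$ then gives $a_{i+1}=O(a_i^2+\eta)$. Since $a_0=O(s)$, induction yields
$$\frac1{2|Y|}\le|a_n|=O\Big(s^{2^n}+\frac s{|Y|}\Big).$$
For small $s$, the last term is absorbed by the left-hand side. Thus $|Y|=\Omega(s^{-2^n})=\Omega(\delta^{-2^{n-1}})$. ∎

### A.6 Corollary 1

A one-layer AoT outputs
$$W_U\Big(e(t_S)+pos_S+\sum_hW_O^hW_V^hA^h(t)\Big),$$
where each $A^h(t)$ is a convex combination of the vectors $e(t_s)+pos_s$. Suppose the parameter vector has norm at most $B$, with $B\ge1$. Then $\|A^h(t)\|\le2B$ and $\sum_h\|W_O^h\|\|W_V^h\|\le B^2$, so the range is at most $8B^4$. Theorem 1(b) gives the bound on the norm.

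Let $\omega_\tau$ be the gradient flow of the divergence $F\ge0$. By Cauchy–Schwarz,
$$\|\omega_\tau-\omega_0\|^2\le\tau\int_0^\tau\|\nabla F(\omega_u)\|^2\,du\le\tau F(\omega_0).$$
The initial divergence is at most the initial range plus $\log N$, so it is polynomial in $N$. Reaching the required norm therefore takes time at least $\exp(N^\theta/2)/N^{O(1)}$, which exceeds $\exp(N^\theta/3)$ for large $N$. ∎
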